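# Emergence of Sparse Nonlinear Features in Restricted Boltzmann Machines Optimally Fitted to Finite-Range Gibbs Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Restricted Boltzmann Machines (RBM) trained by likelihood maximization are observed to develop sparse weights although sparsity is never requested. We prove that this must happen when the data follow a finite-range binary Gibbs distribution on a lattice, with bounded couplings and at any positive temperature. Consider rectified linear or Bernoulli hidden units, a small quadratic weight decay, and a large enough ratio of hidden to visible units. In every near-optimal machine, apart from an arbitrarily small squared weight per pixel, each hidden unit either works in its linear regime or reads a bounded number of pixels. If the data have extensive many-body interactions, the sparse nonlinear units are extensive in number, and the number active in a sample is inversely proportional to their sparsity. On such data, even without weight decay, every accurate machine of bounded squared weight per pixel has extensively many sparse units.

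---

A generative model is most useful when its hidden variables stand for parts of the data that can be recombined. Restricted Boltzmann Machines (RBM) [1,2] are among the simplest models in which such parts appear. Tubiana and Monasson [3] trained RBM on handwritten digits and found that the weights become sparse without any sparsity penalty. Each image then activates a number $L$ of features inversely proportional to the fraction $p$ of nonzero weights. They explained how this compositional regime operates by a replica analysis of random machines, in which $p$ is chosen by hand, and argued that the structural changes seen during training are generic. This leaves open why the likelihood selects sparse weights in the first place. We answer that question for the fitted machines themselves, for a broad class of data.

An RBM has $N$ visible units, or pixels, $v_i=\pm1$, and $M$ hidden units $h_\mu$. Its energy is

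$$E[\mathbf v,\mathbf h]=-\sum_{i,\mu}w_{i\mu}v_ih_\mu-\sum_i g_iv_i+\sum_\mu\big(\mathcal U(h_\mu)+\theta_\mu h_\mu\big).$$

Integrating out the hidden layer gives $Q[\mathbf v]\propto e^{f(\mathbf v)}$, with

$$f(\mathbf v)=\mathbf g\cdot\mathbf v+\sum_\mu\Gamma(u_\mu),\qquad u_\mu=\mathbf w_\mu\cdot\mathbf v-\theta_\mu,\qquad \Gamma(x)=\log\int dh\,e^{xh-\mathcal U(h)}. \tag{1}$$

The mean activity of unit $\mu$ is $\Gamma'(u_\mu)$, and its gain is $\Gamma''(u_\mu)$. We assume that $\Gamma$ is finite on $\mathbb R$, hence analytic, and that $\Gamma'''$ is bounded. We also assume that $\Gamma''$ is nonconstant, has supremum 1, and is either monotone or first increasing and then decreasing.

Rectified Linear Units (ReLU), with $\mathcal U(h)=h^2/2$ on $h\ge0$, satisfy these conditions: their gain increases from 0 to 1 [4]. So do Bernoulli units scaled to $h\in\{0,2\}$, whose gain is $\cosh^{-2}$. Linear units are excluded. They give a Hopfield model [5], which depends on the weight matrix $W$ only through $WW^\top$, so that nothing favours sparse columns.

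The pixels occupy a finite set $\Lambda\subset\mathbb Z^d$, with distances measured in the maximum norm. The data are drawn from

$$P[\mathbf v]\propto e^{F(\mathbf v)},\qquad F(\mathbf v)=\sum_{S\subset\Lambda}J_S\,v^S,\qquad v^S=\prod_{i\in S}v_i, \tag{2}$$

where $|J_S|\le J$, and $J_S=0$ if the diameter of $S$ exceeds $r\ge1$. We require neither translation invariance nor decay of correlations, so the data may be critical, ordered or glassy. The RBM is fully connected and is not told where the pixels are. Unless otherwise stated, constants depend only on $d,r,J,\Gamma$. They never depend on $N$ or $M$.

Maximizing the likelihood amounts to minimizing the Kullback–Leibler divergence $D=\mathrm{KL}(P\|Q)$. We consider

$$\mathrm{Cost}=D+\lambda\,\Omega(W),\qquad \Omega(W)=\sum_\mu\big(\|\mathbf w_\mu\|^2+a\|\mathbf w_\mu\|^4\big),\qquad 0\le a\le1. \tag{3}$$

Norms are Euclidean, and $\|W\|^2=\sum_\mu\|\mathbf w_\mu\|^2$. The main case, $a=0$, is ordinary weight decay. For every $a$ the penalty is invariant under rotations of each $\mathbf w_\mu$, so it cannot distinguish sparse from dense vectors. We call an RBM *$\varepsilon$-optimal* if its cost is within $\varepsilon\lambda N$ of the infimum over all RBM with $M$ hidden units.

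We describe a hidden unit through its *nonlinearity*

$$\nu_\mu=1-\mathbb E_P\,\Gamma''(u_\mu)\in[0,1],$$

which is small only if the unit nearly always operates at maximal gain. For ReLU, $\nu_\mu$ is at least $2/\pi$ times the probability that the unit is silent ($u_\mu\le0$). In the experiment of [3], about 60% of the units are silent in each generated image.

We call the weight $w_{i\mu}$ *$\eta$-strong* if $|w_{i\mu}|>\eta\max(1,\|\mathbf w_\mu\|)$, and *$\eta$-weak* otherwise. A unit has fewer than $\eta^{-2}$ strong weights, however large $N$ is. Our main result is that nonlinear units have essentially no other weights.

**Theorem 1 (sparse or linear).** *For every $\varepsilon\in(0,1]$ there are positive constants $\eta,\lambda_0,\alpha_0,n$, depending also on $\varepsilon$, with the following property. For any data (2), any $0<\lambda\le\lambda_0$ and any $M\ge\alpha_0N$, every $\varepsilon$-optimal RBM satisfies*

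$$\sum_\mu\nu_\mu\sum_{i:\ w_{i\mu}\ \eta\text{-weak}}w_{i\mu}^2\;+\;a\sum_\mu\sum_{|i-j|\ge n}w_{i\mu}^2w_{j\mu}^2\;\le\;2\varepsilon N. \tag{4}$$

The first term gives sparsity under plain weight decay. The second shows that any fixed $a>0$ also gives spatial localization. Apart from a small total error, the weights of a unit then lie within a bounded distance of each other.

The next result shows that the nonlinear units carry an extensive weight, so that the error in (4) is a small fraction of it. We call the data *many-body* if

$$\sum_{|S|\ge3}|J_S|\ge j_0N \tag{5}$$

for a fixed $j_0>0$. As in [3], the number of pixels read by a unit is measured by the participation ratio $PR(\mathbf w)=\|\mathbf w\|^4/\sum_iw_i^4$.

**Theorem 2 (compositional regime).** *Assume (5). There are positive constants $c,\lambda_1,\alpha_1$, depending also on $j_0$, such that every 1-optimal RBM with $0<\lambda\le\lambda_1$ and $M\ge\alpha_1N$ has a set of between $cN$ and $N/c$ hidden units, each with the following properties:*

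1. *Its weights are $c$-strong on all pixels of some $S$ with $|S|\ge3$ and $J_S\ne0$.*
2. *$PR(\mathbf w_\mu)\le1/c$ and $\nu_\mu\ge c$.*
3. *$P\big[\,|\Gamma'(u_\mu)-x|\ge c\,\big]\ge c$ for every real $x$.*

Let $p$ be the average of $PR/N$ over these units. Let $L$ be the mean number of them whose activity is at least $c$ away from its median. Then $1/N\le p\le1/(cN)$ and $c^2N\le L\le N/c$, so that

$$c^2\le L\,p\le c^{-2}.$$

This is the scaling $L\sim1/p$ of [3], obtained here for fitted weights when $N$ grows at fixed interaction range.

The mechanism behind Theorem 1 is the following. Freeze a data sample outside a small region, and let the pixels inside vary. A unit with only weak weights in the region barely changes its gain. It therefore acts there as a linear unit with gain $\Gamma''(u_\mu)$. A unit at full gain would produce the same couplings with a squared weight smaller by the factor $\Gamma''(u_\mu)$. Weak weights on nonlinear units are thus wasteful. The difficulty is to make this replacement everywhere at once, since the partition function of the modified machine is not under control. We avoid computing it by rebuilding the machine into one that represents $P$ exactly (Supplemental Material, Section III).

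Part of the conclusion needs neither optimality nor a penalty. We call a set $S$ *$\eta$-covered* if a single hidden unit has $\eta$-strong weights on all its pixels.

**Theorem 3 (any machine).** *For any data (2), any RBM and any $\eta\in(0,1]$,*

$$\sum_{|S|\ge3,\ S\text{ not }\eta\text{-covered}}|J_S|\;\le\;C\big(\sqrt{ND}+\sqrt\eta\,\|W\|^2\big). \tag{6}$$

*In particular, under (5) there are $\delta_0,c>0$, depending also on $j_0$, with the following property. If $D\le\delta_0N$ and $\|W\|^2\le RN$ with $R\ge1$, then at least $cN/R^4$ hidden units have $PR\le R^8/c$.*

This constrains unregularized training. Along the gradient flow of $D$, the Cauchy–Schwarz inequality gives

$$\|W(t)-W(0)\|^2\le t\int_0^t\|\dot W\|^2\le t\,D(0).$$

If $D(0)$ and $\|W(0)\|^2$ are $O(N)$, we may take $R=O(1+t)$. On many-body data, the divergence per pixel therefore cannot fall below $\delta_0$ in bounded time unless extensively many sparse units are present.

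Two features of these statements cannot be removed (Supplemental Material, Section IV). With no control on $\|W\|$, any data can be fitted using weights that all have the same modulus. And for the Ising ferromagnet, near-optimal ReLU machines can consist entirely of dense, nearly linear units, so the factor $\nu_\mu$ in (4) is needed. The same section extends Theorems 1 and 2 to finite training sets of size $CN^3/(\varepsilon^2\lambda^4)$.

Several earlier works address localized features. Sparse coding obtains them from an explicit sparsity objective [6]. The work closest to ours is that of Harsh, Tubiana, Cocco and Monasson [7], who studied, numerically and analytically, how localized weights form in RBM trained on one-dimensional Ising and XY data. In supervised learning, Ingrosso and Goldt [8] linked localization to non-Gaussian inputs and observed localized and oscillatory neurons side by side. Lufkin, Saxe and Grant [9] derived effective early-time dynamics for a single neuron in that setting. Whittington *et al.* [10] showed that nonnegativity with quadratic costs can disentangle independent factors. The interactions induced by given RBM weights were computed in [11] and studied for random weights in [12]. We know of no earlier proof of sparsity for all near-optimal machines with an extensive hidden layer.

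Our proofs borrow three classical ideas. Section II gives a quantitative version of the principle that vanishing relative entropy per site forces equal local conditional laws [13], here for a model with no locality of its own. It uses the one-at-a-time replacement of Lindeberg [14]. The construction of interactions in decreasing order, in Lemma 4, follows [15].

Our results do not show that a particular algorithm reaches the optimum, and the constants are too poor for comparison with handwritten digits. It would be valuable to determine the limiting value of $Lp$, and to decide whether spatial localization already holds at $a=0$. Narrow hidden layers, in which distant features may have to share a unit, also remain to be understood.

---

# Supplemental Material

## I. Local response of the data and of a hidden unit

### A. Windows and discrete derivatives

Fix an integer $n\ge r$ and put $k=(n+1)^d$. Constants that may also depend on $n$ are written $C_n$ or $c_n$.

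A *window* is a set $S\subset\Lambda$ with $|S|\ge2$ and diameter at most $n$. Thus $|S|\le k$, and each pixel lies in at most $C_n$ windows. A family of windows is *separated* if its members are at mutual distances greater than $r$. By greedy colouring, the windows can be partitioned into at most $C_n$ separated families.

For a function $\phi$ of $\mathbf v$, define

$$\partial_S\phi=2^{-|S|}\sum_{\mathbf v_S}v^S\,\phi(\mathbf v).$$

This depends only on the pixels outside $S$, and $\partial_S=\prod_{i\in S}\partial_i$. For a window $S$, the operator $\partial_S$ annihilates affine functions. We use three properties of the data.

**(P1)** Given all other pixels, each setting of a set $B$ has probability at least $C^{-|B|}$. Indeed, flipping one pixel changes $F$ by a bounded amount.

**(P2)** Let $\mathcal G$ be separated, and let $\mathbf y$ be the configuration outside its windows. Given $\mathbf y$, the windows are independent, since no interaction meets two of them. For the same reason, $\partial_SF=\sum_{S'\supset S}J_{S'}v^{S'\setminus S}$ depends only on $\mathbf y$ when $S\in\mathcal G$.

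**(P3)** $\mathbb E_P|\partial_SF|\ge|J_S|/C$. This follows from (P1), since $\partial_SF$ depends on at most $C$ pixels and has uniform average $J_S$.

A law is *regular* for $\mathcal G$ if, given $\mathbf y$, the windows are independent and each setting of each window has probability at least $c_n$. We take $c_n$ to be half the bound in (P1) for $|B|=k$. In particular, $P$ is regular.

### B. Stability of one hidden unit

Fix a unit with input $u=\mathbf w\cdot\mathbf v-\theta$, and write

$$\gamma=\Gamma(u),\qquad\gamma^T=\Gamma(u+T),\qquad\rho=\max(1,\|\mathbf w\|),\qquad m_S=\max_{i\in S}|w_i|.$$

With $\xi,\xi'$ independent and uniform on $[-1,1]$, we have for $i\ne j$

$$\partial_i\partial_j\gamma^T(\mathbf v)=w_iw_j\,\mathbb E\,\Gamma''\big(u+T+w_i(\xi-v_i)+w_j(\xi'-v_j)\big). \tag{S1}$$

For $i,j\in S$, the quantity $\partial_S\gamma^T$ is a signed average of (S1) over the other pixels of $S$. Hence $|\partial_S\gamma^T|\le m_S^2$.

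For $\eta\in(0,1]$, define the error term

$$e_S(\mathbf v)=m_S^2\left[\sqrt\eta+\mathbf 1\{m_S\le\sqrt\eta\,\rho\}\int_{|x-u(\mathbf v)|\le4k\sqrt\eta\,\rho}|\Gamma'''(x)|\,dx\right].$$

The shape of $\Gamma''$ gives $\int|\Gamma'''|\le2$, so $e_S\le3m_S^2$. When the unit must be specified, we write $\gamma_\mu$, $\rho_\mu$, $m_{S\mu}$ and $e_{S\mu}$.

**Lemma 1.** *For every window $S$:*

*(a) If $|T|\le2\eta\rho$, then $|\partial_S\gamma^T-\partial_S\gamma|\le e_S$.*

*(b) If $|S|\ge3$ and some weight on $S$ is $\eta$-weak, then $|\partial_S\gamma|\le e_S$.*

*(c) If $S=\{i,j\}$ and both weights are $\eta$-weak, then $|\partial_S\gamma-w_iw_j\Gamma''(u)|\le e_S$.*

*Moreover, if $\mathcal G$ is separated and the laws $\pi_S$, $S\in\mathcal G$, are regular for $\mathcal G$, then*

$$\sum_{S\in\mathcal G}\mathbb E_{\pi_S}\,e_S\le C_n\sqrt\eta\,\|\mathbf w\|^2. \tag{S2}$$

*Proof.* Suppose first that $m_S\le\sqrt\eta\rho$. All arguments of $\Gamma''$ occurring in $\partial_S\gamma^T$ and $\partial_S\gamma$ are within $2km_S+2\eta\rho\le4k\sqrt\eta\rho$ of $u(\mathbf v)$. The integral in $e_S$ bounds the oscillation of $\Gamma''$ on that interval. This proves (a) in this case, and it proves (c).

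Suppose instead that $m_S>\sqrt\eta\rho$, and use (S1) with $|w_i|=m_S$. Since $0\le\Gamma''\le1$, the map $x\mapsto\mathbb E\,\Gamma''(x+w_i\xi)$ is Lipschitz with constant $1/(2m_S)$. The difference in (a) is therefore at most $m_S\eta\rho\le m_S^2\sqrt\eta$.

For (b), choose $i\in S$ with the smallest $|w_i|$, so that $e_{S\setminus i}=e_S$. With $T=-2w_iv_i$, we have $|\partial_S\gamma|=\frac12|\partial_{S\setminus i}\gamma^T-\partial_{S\setminus i}\gamma|$, and (a) applies.

For (S2), note that $\sum_{S\in\mathcal G}m_S^2\le\|\mathbf w\|^2$, so only the integrals need attention. If $\|\mathbf w\|\le1$, each is at most $8k\sqrt\eta\sup|\Gamma'''|$, which suffices.

Otherwise $\rho=\|\mathbf w\|$. Let $V\le\rho^2$ be the sum of $m_S^2$ over the windows of $\mathcal G$ with $m_S\le\sqrt\eta\rho$. We may assume $V>0$. Condition on all pixels outside those windows. Under any regular law, $u$ is then a constant plus independent terms bounded by $k\sqrt\eta\rho$, with total variance at least $c_nV$.

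By the Berry–Esseen theorem [16], a sum of independent terms bounded by $b$, with total variance $\sigma^2$, lies in any interval of length $\ell$ with probability at most $C(\ell+b)/\sigma$. Thus, for each $x$, the event $|x-u|\le4k\sqrt\eta\rho$ has probability at most $C_n\sqrt\eta\rho/\sqrt V$. By Fubini's theorem, the integrals contribute at most $C_n\sqrt\eta\,\rho\sqrt V\le C_n\sqrt\eta\|\mathbf w\|^2$ to (S2). ∎

## II. From the likelihood to local interactions

Throughout, $\psi=f-F$.

### A. Tilting the data

**Lemma 2.** *Let $\mathcal G$ be separated and $0<t\le c_n$. There are regular laws $\pi_S$, $S\in\mathcal G$, each with the same law of $\mathbf y$ and the same conditional pixel means given $\mathbf y$ as $P$, such that*

$$\sum_{S\in\mathcal G}\mathbb E_P\Big|\mathbb E_{\pi_S}[\partial_S\psi\mid\mathbf y]\Big|\le\frac Dt+C_nt\,|\mathcal G|. \tag{S3}$$

*Proof.* For any law $\tilde P$, the inequality $\mathrm{KL}(\tilde P\|Q)\ge0$ can be rewritten as

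$$\mathbb E_{\tilde P}\psi-\mathbb E_P\psi\le D+\mathrm{KL}(\tilde P\|P). \tag{S4}$$

Fix $\mathbf y$ and order the windows. Replace their conditional laws $P_S$, one at a time, by

$$\tilde P_S[\mathbf v_S]=P_S[\mathbf v_S]+t\,\sigma_S\,2^{-|S|}v^S,\qquad\sigma_S=\pm1.$$

This preserves normalization and regularity. It also preserves the pixel means, because $|S|\ge2$.

Let $\pi_S$ be the law just before $S$ is replaced. That replacement changes the conditional mean of $\psi$ by exactly $t\sigma_S\mathbb E_{\pi_S}[\partial_S\psi\mid\mathbf y]$. Since $\pi_S$ involves only earlier signs, we can choose $\sigma_S=\sigma_S(\mathbf y)$ recursively to make every change nonnegative.

For the final law $\tilde P$, the left side of (S4) equals $t$ times the left side of (S3). Each window contributes at most $\sum_{\mathbf v_S}(\tilde P_S-P_S)^2/P_S\le C_nt^2$ to $\mathrm{KL}(\tilde P\|P)$. ∎

### B. Proof of Theorem 3

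Take $n=r$ and a separated family $\mathcal G$. Suppose $S\in\mathcal G$ has $|S|\ge3$ and is not $\eta$-covered. Lemma 1(b) gives $|\partial_Sf|\le\sum_\mu e_{S\mu}$. By (P2),

$$|\partial_SF|\le\big|\mathbb E_{\pi_S}[\partial_S\psi\mid\mathbf y]\big|+\sum_\mu\mathbb E_{\pi_S}[e_{S\mu}\mid\mathbf y].$$

Average over $\mathbf y$, and sum over these $S$ and over the separated families. By (P3), (S2) and (S3), the left side of (6) is at most

$$C\big(D/t+tN+\sqrt\eta\,\|W\|^2\big).$$

If $0<D\le N$, choose $t=c_r\sqrt{D/N}$. If $D=0$, let $t\to0$. If $D>N$, then (6) holds because its left side is at most $CN$.

For the second claim, choose $\delta_0$ and $\eta=c'/R^2$, with $c'$ small, so that the right side of (6) is at most $j_0N/2$. At least $j_0N/(2J)$ interactions are then covered. One unit covers at most $C\eta^{-2}$ interactions, and a unit with an $\eta$-strong weight has $PR\le\eta^{-4}$. ∎

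### C. Agreement on individual samples

Lemma 2 controls conditional averages of $\partial_S\psi$. To rebuild the machine, we need its values on a single data sample.

**Lemma 3.** *If $D\le\delta N$ with $0<\delta\le1$, then*

$$\sum_{\text{windows }S}\mathbb E_P|\partial_S\psi|\le C_n\,\delta^{1/7}\big(N+\|W\|^2\big).$$

*Proof.* It suffices to treat one separated family. Split it into $q$ subfamilies by giving its windows independent uniform labels, and apply Lemma 2 to each subfamily.

Let $S$ belong to a subfamily whose union is $U$, and let $\mathbf y$ be the configuration outside $U$. Draw $\mathbf v\sim P$ and $\mathbf v'\sim\pi_S$ with the same $\mathbf y$, independently given $\mathbf y$. By (P2), $\partial_SF$ takes the same value on both. Therefore

$$\mathbb E_P|\partial_S\psi|\le\mathbb E_P\big|\mathbb E_{\pi_S}[\partial_S\psi\mid\mathbf y]\big|+\sum_\mu\mathbb E\,|\partial_S\gamma_\mu(\mathbf v')-\partial_S\gamma_\mu(\mathbf v)|. \tag{S5}$$

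For one unit, $\partial_S\gamma(\mathbf v')=\partial_S\gamma^T(\mathbf v)$, where $T=\sum_{i\in U\setminus S}w_i(v_i'-v_i)$. Given $\mathbf y$, the windows contribute independently to $T$. Their contributions have mean zero, because the pixel means agree. Hence $\mathbb ET^2\le4k\sum_{i\in U\setminus S}w_i^2$. Lemma 1(a) and Chebyshev's inequality give

$$\mathbb E\,|\partial_S\gamma(\mathbf v')-\partial_S\gamma(\mathbf v)|\le\mathbb E_P\,e_S+\frac{2k\,m_S^2}{\eta^2\rho^2}\sum_{i\in U\setminus S}w_i^2.$$

The average of the last sum over the labels is at most $\rho^2/q$. Now sum (S5) over the whole family and average over the labels. By (S2) and (S3),

$$\sum_S\mathbb E_P|\partial_S\psi|\le\frac{qD}t+C_ntN+C_n\Big(\sqrt\eta+\frac1{q\eta^2}\Big)\|W\|^2.$$

Take $q=\lceil\delta^{-5/7}\rceil$, $\eta=\delta^{2/7}$ and $t=c_n\delta^{1/7}$. ∎

## III. Structure of near-optimal machines

### A. Exact repair of local errors

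Every function on the cube has an expansion $\phi=\sum_S\hat\phi_Sv^S$. Its affine part can be absorbed in the fields $\mathbf g$ and the normalization, at no cost.

**Lemma 4.** *Let $\phi$ depend on at most $k$ pixels, with $|\hat\phi_S|\le x$ for all $|S|\ge2$. Up to an affine function, $\phi$ is exactly a sum of at most $C_k(1+x)$ terms $\Gamma(\mathbf w\cdot\mathbf v-\theta)$. Each has $\|\mathbf w\|\le1$, and their total penalty is at most $C_k(x^b+x)$. Here $C_k$ depends only on $k$ and $\Gamma$, and $b\in(0,1]$ depends only on $k$.*

*Proof.* Since $\Gamma''$ is bounded and nonconstant, $\Gamma$ is not a polynomial. For each $s\ge2$, choose $x_s$ with $\Gamma^{(s)}(x_s)\ne0$. For $S=\{i_1,\dots,i_s\}$, consider the unit

$$\Gamma\big(x_s+\tau(\pm v_{i_1}+v_{i_2}+\dots+v_{i_s})\big).$$

Its coefficient on $S$ is $\pm\tau^s\big(\Gamma^{(s)}(x_s)+O(\tau)\big)$. Its other coefficients of order at least two lie on proper subsets of $S$ and are bounded by $\tau^2$. By continuity, any sufficiently small value $y$ of the coefficient on $S$ is attained with $\tau\le C_k|y|^{1/k}$.

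Match the coefficients of $\phi$ in decreasing order of $|S|$, down to $|S|=2$. Treating one size changes the bound on the remaining coefficients from $x$ to at most $C_kx^{2/k}$. There are fewer than $k$ sizes. So the procedure succeeds for $x$ below some $x_0>0$, with at most $2^k$ units and penalty at most $C_kx^b$. For larger $x$, split $\phi$ into $\lceil x/x_0\rceil$ equal parts. ∎

Applying Lemma 4 to each term $J_Sv^S$ represents $P$ exactly, with at most $CN$ units and penalty at most $CN$. Unused units can be given zero weights. Hence, for $M\ge CN$, every 1-optimal RBM satisfies

$$D\le C\lambda N,\qquad\|W\|^2\le\Omega(W)\le CN. \tag{S6}$$

### B. Proof of Theorem 1

Let the RBM be $\varepsilon$-optimal. We take $\lambda$ small enough for Lemma 3 to apply with $\delta=C\lambda$. Fix $n\ge r$ and $\zeta\in(0,1]$.

Partition $\Lambda$ into blocks $B$ using a grid of cubes of side $n$, with a uniformly random shift. Independently, draw $\mathbf z\sim P$. Let $F_B$ and $\gamma_{\mu B}$ be the functions obtained from $F$ and $\gamma_\mu$ by freezing the pixels outside $B$ to $\mathbf z$.

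The *piece* $\gamma_{\mu B}$ is itself a hidden unit. Its weight vector $\mathbf w_{\mu B}$ is the restriction of $\mathbf w_\mu$ to $B$, and its threshold is shifted. Call the piece *heavy* if one of its weights is $\zeta$-strong in the original unit, and *light* otherwise. This classification does not depend on $\mathbf z$. We build a new machine $W'$ in four steps, and then compare it with $W$.

*Step 1: keep the heavy pieces as separate units.* There are at most $\|W\|^2/\zeta^2$ of them.

*Step 2: replace the light pieces by units of nearly maximal gain.* In each block, diagonalize the positive semidefinite matrix

$$A_B=\sum_{\mu\text{ light in }B}\Gamma''(u_\mu(\mathbf z))\,\mathbf w_{\mu B}\mathbf w_{\mu B}^\top=\sum_{l\le|B|}\mathbf b_l\mathbf b_l^\top.$$

Choose $x_*$ with $\Gamma''(x_*)\ge1-\zeta$. For each nonzero $\mathbf b_l$, add $q_l=\lceil\|\mathbf b_l\|^2/\zeta^2\rceil$ copies of the unit $\Gamma(x_*+\mathbf b_l\cdot\mathbf v/\sqrt{q_l})$.

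These units number at most $|B|+\mathrm{Tr}A_B/\zeta^2$. Each has norm at most $\zeta$, so their total penalty is at most $(1+\zeta^2)\mathrm{Tr}A_B$. By Taylor's formula, their sum $G_B$ satisfies, uniformly in $\mathbf v$,

$$G_B(\mathbf v)=\text{affine}+\tfrac12\mathbf v^\top A_B\mathbf v+O\big(C_n\,\zeta\,\mathrm{Tr}A_B\big). \tag{S7}$$

*Step 3: repair each block.* Define the residual and its size by

$$\phi_B=F_B-\sum_{\mu\text{ heavy in }B}\gamma_{\mu B}-G_B,\qquad x_B=\sum_{S\subset B,\ |S|\ge2}|\partial_S\phi_B(\mathbf z)|.$$

For $S\subset B$, freezing does not alter $\partial_S$ at the point $\mathbf z$. Also, $\partial_S(\frac12\mathbf v^\top A_B\mathbf v)$ equals $(A_B)_{ij}$ if $S=\{i,j\}$, and vanishes if $|S|\ge3$. So (S7) and Lemma 1(b,c), used with $\zeta$ in place of $\eta$, give

$$x_B\le\sum_{S\subset B,\ |S|\ge2}\Big(|\partial_S\psi(\mathbf z)|+\sum_\mu e_{S\mu}(\mathbf z)\Big)+C_n\,\zeta\,\mathrm{Tr}A_B.$$

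The bounds $|\partial_SF|\le C$, $|\partial_S\gamma_\mu|\le m_{S\mu}^2$ and $e_{S\mu}\le3m_{S\mu}^2$, together with (S6), show that $\sum_Bx_B\le C_nN$ always. On average, Lemma 3 and (S2) give

$$\mathbb E\sum_Bx_B\le\beta N,\qquad\beta=C_n\big(\lambda^{1/7}+\sqrt\zeta\big).$$

The identity $\phi_B(\mathbf v)=\sum_{S\subset B}\partial_S\phi_B(\mathbf z)\prod_{i\in S}(v_i-z_i)$ shows that all coefficients of $\phi_B$ of order at least two are bounded by $x_B$. Add the units that represent $\phi_B$ by Lemma 4. Over all blocks they number at most $C_nN$. Since there are at most $N$ blocks, Jensen's inequality bounds their mean total penalty by $C_n(\beta^b+\beta)N$.

*Step 4: restore the interactions between blocks.* So far the new machine represents $\sum_BF_B$, up to an affine function. An interaction contained in one block contributes only a constant to $F-\sum_BF_B$. An interaction $S$ cut by the grid contributes a function of the pixels of $S$, whose nonconstant coefficients are bounded by $J$.

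Lemma 4 represents this function with at most $C$ units and penalty at most $C$, where $C$ does not depend on $n$. Each interaction is cut with probability at most $dr/n$. So this step adds at most $CN$ units, with mean penalty at most $CN/n$.

*Comparison.* After its fields are adjusted, the new machine represents $P$ exactly. It has at most $\alpha_0N$ hidden units, with $\alpha_0=C_n/\zeta^2$. If $M\ge\alpha_0N$, then $\varepsilon$-optimality gives, for every shift and every $\mathbf z$,

$$\Omega(W)\le\Omega(W')+\varepsilon N. \tag{S8}$$

Splitting a unit preserves its squared norm: $\sum_B\|\mathbf w_{\mu B}\|^2=\|\mathbf w_\mu\|^2$. Pixels at distance at least $n$ never share a block, so

$$\|\mathbf w_\mu\|^4-\sum_B\|\mathbf w_{\mu B}\|^4\ge\sum_{|i-j|\ge n}w_{i\mu}^2w_{j\mu}^2.$$

In $\mathrm{Tr}A_B$, the squared norm of a light piece is multiplied by $\Gamma''(u_\mu(\mathbf z))$, whose mean is $1-\nu_\mu$. Averaging (S8) therefore yields

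$$\mathbb E\sum_{(\mu,B)\text{ light}}\nu_\mu\|\mathbf w_{\mu B}\|^2+a\sum_\mu\sum_{|i-j|\ge n}w_{i\mu}^2w_{j\mu}^2\le\Big(\varepsilon+\frac Cn+C_n(\zeta^2+\beta^b+\beta)\Big)N. \tag{S9}$$

Finally, set $\eta=\zeta^2$. The $\eta$-weak weights inside a heavy piece have squared sum at most $k\zeta^4\rho_\mu^2\le k\zeta^2\|\mathbf w_{\mu B}\|^2$. All other $\eta$-weak weights lie in light pieces. Hence the left side of (4) also obeys the bound (S9), with a larger $C_n$.

Choose first $n$ large, and then $\zeta$ and $\lambda_0$ small, to make this bound at most $2\varepsilon N$. ∎

### C. Proof of Theorem 2

Take $n=r$. Let $S$ satisfy $|S|\ge3$ and $J_S\ne0$. Say that unit $\mu$ *carries* $S$ if all its weights on $S$ are $\eta$-strong and

$$\mathbb E_P|\partial_S\gamma_\mu|>\eta\,m_{S\mu}^2. \tag{S10}$$

If $\mu$ does not carry $S$, then $\mathbb E_P|\partial_S\gamma_\mu|\le\mathbb E_P\,e_{S\mu}$. This follows either from Lemma 1(b) or from $\eta m_{S\mu}^2\le e_{S\mu}$. By (P3), Lemma 3, (S2) and (S6),

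$$\sum_{|S|\ge3,\ S\text{ not carried}}|J_S|\le C\big(\lambda^{1/7}+\sqrt\eta\big)N.$$

Fix $\eta$ and $\lambda_1$ so that this is at most $j_0N/2$. Then at least $j_0N/(2J)$ interactions are carried, and each unit carries at most $C\eta^{-2}$ of them. There are at most $\|W\|^2/\eta^2$ carrying units, and each has $PR\le\eta^{-4}$. This gives the count, property 1 and the bound on $PR$.

Now let $\mu$ carry $S$. Given the pixels outside $S$, let $I$ be the interval spanned by the values of $u_\mu$ over the settings of $S$.

*Nonlinearity.* Since $|S|\ge3$, the operator $\partial_S$ annihilates $u_\mu^2/2$. Applying (S1) to $\Gamma(x)-x^2/2$ gives

$$|\partial_S\gamma_\mu|\le m_{S\mu}^2\max_I(1-\Gamma'').$$

By the shape of $\Gamma''$, this maximum is attained at an endpoint of $I$, hence at a setting of $S$. So (P1) gives $\mathbb E_P|\partial_S\gamma_\mu|\le Cm_{S\mu}^2\nu_\mu$. By (S10), $\nu_\mu\ge\eta/C$.

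*Activity.* Let $\Delta\le2k\,m_{S\mu}$ be the oscillation of $\Gamma'$ on $I$. For $i\in S$, the difference $\partial_i\gamma_\mu$ equals $w_{i\mu}$ times an average of $\Gamma'$ over part of $I$. Taking the remaining differences gives $|\partial_S\gamma_\mu|\le m_{S\mu}\Delta/2$.

By (S10), $\mathbb E_P\Delta>2\eta\,m_{S\mu}$. Hence $\Delta\ge\eta\,m_{S\mu}>\eta^2$ with probability at least $\eta/(2k)$. On that event, for any $x$, some setting of $S$ has $|\Gamma'(u_\mu)-x|\ge\eta^2/2$. Property 3 now follows from (P1). ∎

## IV. Scope of the assumptions

### A. Finite training sets

Let $0<\lambda,\varepsilon\le1$, and let $\hat P$ be the empirical law of $K\ge CN^3/(\varepsilon^2\lambda^4)$ independent samples. We show that, with probability at least $1-e^{-N}$, every RBM within $\varepsilon\lambda N/4$ of the infimum of $-\mathbb E_{\hat P}\log Q+\lambda\Omega$ is $\varepsilon$-optimal.

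Half-spaces have VC dimension $N+1$. With the stated probability, $|\hat P[H]-P[H]|\le\kappa:=C\sqrt{N/K}$ for all half-spaces $H$ [17]. Write

$$f=\text{const}+\tilde{\mathbf g}\cdot\mathbf v+\sum_\mu\big[\Gamma(u_\mu)-\Gamma(-\theta_\mu)-\Gamma'(-\theta_\mu)\,\mathbf w_\mu\cdot\mathbf v\big].$$

Each bracket is a convex function of $\mathbf w_\mu\cdot\mathbf v$, with values in $[0,N\|\mathbf w_\mu\|^2/2]$. Its superlevel sets are unions of at most two disjoint half-spaces. Therefore

$$|\mathbb E_{\hat P}f-\mathbb E_Pf|\le\kappa\big(2\|\tilde{\mathbf g}\|_1+N\|W\|^2\big).$$

Since $|\mathbb E_Pv_i|\le1-1/C$ by (P1), we also have

$$-\mathbb E_P\log Q\ge\max f-\mathbb E_Pf\ge\|\tilde{\mathbf g}\|_1/C-N\|W\|^2/2.$$

The empirical and population objectives thus differ by a relative error of at most $C\kappa N/\lambda$. For our $K$, this is at most $\varepsilon\lambda/8$. The population infimum is at most $N\log2$, its value at $W=0$, $\mathbf g=0$. The claim follows.

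### B. Dense machines of large norm

Choose $x_*$ with $\Gamma^{(s)}(x_*)\ne0$ for $2\le s\le N$, which is possible by analyticity. For $\boldsymbol\sigma\in\{\pm1\}^N$, expand

$$\Gamma(x_*+\tau\,\boldsymbol\sigma\cdot\mathbf v)=\sum_S\omega_{|S|}\,\sigma^Sv^S.$$

For small $\tau>0$ and $s\ge2$, we have $0<|\omega_s|\le\tau^2$. Take

$$\Big\lfloor K_0+2^{-N}\sum_{|S|\ge2}J_S\,\sigma^S/\omega_{|S|}\Big\rfloor$$

copies of this unit for each $\boldsymbol\sigma$, with $K_0$ large enough to make these numbers nonnegative. The resulting coefficients of order at least two are $J_S+O(2^N\tau^2)$. After the fields are adjusted, $D\to0$ as $\tau\to0$, although every unit has $PR=N$.

### C. Dense linear units at the optimum

Take ReLU and $a=0$. Let $P$ be the nearest-neighbour ferromagnet with coupling $J$ on a cube with $\mathcal E$ edges, and let $\mathbf s$ be the checkerboard configuration.

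For each unit, the uniform average of $\gamma_\mu$ is at most $\Gamma(-\theta_\mu)+\|\mathbf w_\mu\|^2/2$. By convexity, its average over $\pm\mathbf s$ is at least $\Gamma(-\theta_\mu)$. For $F$, these two averages differ by $J\mathcal E$. Every exact representation of $P$ therefore has $\|W\|^2\ge2J\mathcal E$.

For small $\lambda$, Section III.B turns any 1-optimal machine into an exact one while adding at most $\varepsilon N/2$ to the penalty. The infimum of the cost is thus at least $\lambda(2J\mathcal E-\varepsilon N/2)$.

Conversely, let $A=J\sum_{\text{edges }ij}(\mathbf e_i+\mathbf e_j)(\mathbf e_i+\mathbf e_j)^\top$, and take $W=A^{1/2}O$ with $O$ orthogonal. Send the thresholds to $-\infty$ and compensate with the fields. Then $f$ tends to $\frac12\mathbf v^\top A\mathbf v$ up to a constant, so the cost tends to $\lambda\,\mathrm{Tr}A=2\lambda J\mathcal E$. These machines are eventually $\varepsilon$-optimal.

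For a uniformly random $O$, all weights are $O(\sqrt{\log N/N})$ with high probability. For large $N$, an extensive squared weight is then entirely weak. Hence (4) would be false without the factor $\nu_\mu$.
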